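\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{condition}[theorem]{Condition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bu}{\mathbf u}
\newcommand{\hh}{\mathfrak h}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\Wo}{\widetilde W}
\newcommand{\wo}{\widetilde w}

\begin{document}
\title{Asymptotic mixing on energy surfaces for anharmonic oscillators in a random magnetic field}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An irreversible Langevin sampler with a large drift is described by a diffusion on the graph of level sets, provided that the drift is ergodic on these sets or is made so by extra noise. We prove a high-dimensional form of this ergodic hypothesis for an explicit Hamiltonian drift without noise. It consists of $N$ identical oscillators coupled by a constant random magnetic field, equal to $\operatorname{sgn}(j-k)\cos(\theta_j-\theta_k)$ in the scalar case. The potential $V$ is smooth, is strongly convex at infinity, and has bounded derivatives of order two and higher. We work in equilibrium and average over the field. As $N\to\infty$ and then $t\to\infty$, the correlations of all extensive local observables converge to their projection on the energy if and only if $V$ is not quadratic. In that case, with the oscillators in random order, the flow is asymptotically mixing on energy surfaces, uniformly over all nonrandom observables of bounded Dirichlet energy. It follows that the graph formula for the variance of the sampler becomes exact, uniformly over the unit ball of $L^2$, as the drift and the dimension grow. No rates of convergence are obtained.
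\end{abstract}
\maketitle

\section{Introduction}

Suppose that an observable $F$ is to be integrated against a Gibbs measure proportional to $e^{-U}$ on $\R^d$, with $d$ large. One may estimate the integral by a time average of $F$ along the diffusion
\begin{equation}\label{sampler}
dZ_t=\Big[-\nabla U(Z_t)+\frac1\epsilon C(Z_t)\Big]dt+\sqrt2\,d\mathsf W_t,\qquad \operatorname{div}C=0,\quad C\cdot\nabla U=0 .
\end{equation}
The error is measured by the asymptotic variance $\sigma_F^2(\epsilon)$, and the irreversible drift $C$ can only lower it \cite{RS1,HNW,DLP}.

Rey-Bellet and Spiliopoulos \cite{RS2} identified the limit of $\sigma_F^2(\epsilon)$ as $\epsilon\to0$. The process then moves quickly along the level sets of $U$, and the averaging principle of \cite{FW} leads to the variance of a diffusion on the graph of their connected components. For $d>2$ this requires a hypothesis: either the flow of $C$ has a unique invariant measure on each component, or a second noise is added along the level sets. Without it, the limit is a projection on the first integrals of $C$ \cite{HNW,DLP}, and these are rarely known.

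The usual drift is $C=S\nabla U$, with $S$ constant and antisymmetric. For invertible $S$ it is Hamiltonian, so that the hypothesis is a version of Boltzmann's. Taken literally it is false for $d\ge4$, because the level sets near a nondegenerate minimum carry periodic orbits \cite{We}. The purpose of this paper is to show that it can become true as $d\to\infty$.

We take $N$ copies of an oscillator and couple them by an explicit random matrix that does not depend on the potential. For every nonquadratic potential satisfying Condition \ref{cond}, we find that the energy is the only conserved quantity seen by extensive local observables as $N\to\infty$. From this we deduce that, with the oscillators in random order, time averages agree in mean square with microcanonical averages. The agreement is uniform over all observables of bounded Dirichlet energy that are chosen independently of the matrix. The variance formula of \cite{RS2} then follows asymptotically, with no ergodic hypothesis and no second noise. For quadratic potentials all three statements fail.

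The first statement is the Boltzmann--Gibbs principle \cite{BR,Sp}. It concerns fluctuations of order $\sqrt N$. It is therefore a property of the dynamics, unlike Khinchin's theorem on sum functions \cite{Kh}, which holds even without interaction. For anharmonic systems, this principle and the related classification of stationary states have been proved after adding a conservative noise \cite{OVY,FFL,OX}. Doyon \cite{Do} proved, without noise, that correlations project onto an abstract space of conserved charges, and singled out its finite-dimensionality in nonintegrable models as an open problem. Other noiseless results rely on an infinite harmonic reservoir \cite{FKM,JP} or on an external chaotic force \cite{CLO}. We are not aware of an earlier explicit, isolated system of anharmonic oscillators for which the projection has been shown to be the one on the energy. Our coupling has long range, and the result does not cover nearest-neighbor chains.

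The proof compares the Hamiltonian flow with a cascade of Langevin diffusions, each driven by the noise that leaves the previous one. Such cascades are familiar in quantum optics \cite{Ga,Ca}. That the outgoing noise is again Brownian is an analogue of Burke's theorem \cite{Bu,OY}. The Hilbert space of extensive observables is taken from \cite{Sp,Do}. Magnetic terms and antisymmetric couplings of several chains have been used for sampling in \cite{DNP,FSS}. The main step here is a classification of the perturbations of the noise that can survive in the cascade.

Section \ref{S:main} gives the model and the results. Section \ref{S:fast} contains the comparison with the cascade, and Section \ref{S:cons} determines the conserved quantities. General observables are treated in Section \ref{S:av} and the sampler in Section \ref{S:var}.

\section{Statement of the problem and main results}\label{S:main}

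Fix $m\ge1$. The following is assumed throughout.

\begin{condition}\label{cond}
The potential $V\in C^\infty(\R^m)$ has bounded derivatives of every order $\ge2$, and $\nabla^2V\ge c_0I$ outside a compact set, for some $c_0>0$.
\end{condition}

In particular, $V$ may have many wells. We call it \emph{anharmonic} if $\nabla^2V$ is not constant. Put
\[
H(q,p)=V(q)+\tfrac12|p|^2,\qquad \pi\propto e^{-H}dq\,dp,\qquad H_0=H-\pi(H),\qquad U(x)=\sum_{j=1}^NH(x_j),
\]
where $x_j=(q_j,p_j)$. Other temperatures reduce to this one by rescaling $x$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\pi^{\otimes N})$.

We use three standard consequences of Condition \ref{cond}. The measure $\pi$ has all moments. The embedding $H^1(\pi)\subset L^2(\pi)$ is compact, so that $\pi^{\otimes N}$ satisfies a Poincar\'e inequality uniformly in $N$. Finally, the semigroup of the Langevin equation \eqref{site} below converges to equilibrium in $L^2(\pi)$ \cite{Vi}.

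Let $R_j$ be independent Haar distributed elements of $O(2m)$, called \emph{frames}. Let $u_j$ consist of the first $m$ columns of $R_j$. We study the flow $\varphi_t$ of
\begin{equation}\label{flow}
\dot q_j=p_j,\qquad \dot p_j=-\nabla V(q_j)-\sum_{k=1}^NB_{jk}p_k,\qquad B_{jk}=\operatorname{sgn}(j-k)\,u_j^Tu_k .
\end{equation}
For $m=1$ we have $B_{jk}=\operatorname{sgn}(j-k)\cos(\theta_j-\theta_k)$, with independent uniform angles. The matrix $B$ is antisymmetric and is drawn once. Thus \eqref{flow} is Newton's equation in a constant magnetic field, and its vector field is $C=S\nabla U$ with $S=\left(\begin{smallmatrix}0&I\\-I&-B\end{smallmatrix}\right)$. It preserves $U$ and $\pi^{\otimes N}$. By antisymmetry, $\varphi_t$ has Lipschitz constant at most $e^{K|t|}$, where $K$ depends only on $V$.

A \emph{local observable} is a square integrable function $f(r,x_1,\dots,x_k)$, with $r=(R_1^TR_i)_{i\le k}$, whose $\pi^{\otimes k}$-mean is zero for each $r$. Let $\tau_j$ shift all indices by $j$, and set
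\[
f_N=N^{-1/2}\sum_{j=0}^{N-k}\tau_jf,\qquad (f,g)=\lim_{N\to\infty}\E\langle f_N,g_N\rangle .
\]

\begin{theorem}\label{T1}
For all local observables $f,g$, the limit $c_{f,g}(t)=\lim_{N}\E\langle g_N,f_N\circ\varphi_t\rangle$ exists. If $V$ is anharmonic, then
\[
\lim_{t\to\infty}c_{f,g}(t)=\frac{(f,H_0)(g,H_0)}{(H_0,H_0)} .
\]
\end{theorem}

Suppose that $V$ is anharmonic and $(f,H_0)=0$. Averaging in time shows that $\E\langle f_N,I_N\rangle\to0$ for any first integrals $I_N$ with $\E\|I_N\|^2$ bounded. These need not be regular or local, and they may depend on the frames.

In the next two theorems the oscillators are in \emph{random order}. This means that $B_{jk}$ is replaced by $B_{\varsigma(j)\varsigma(k)}$, with $\varsigma$ an independent uniform permutation. The observables $F,G$ are arbitrary nonrandom functions on $\R^{2mN}$. We denote by $\widehat F$ the microcanonical average, that is, the conditional expectation of $F$ given $U$. We also put $F^T=T^{-1}\int_0^TF\circ\varphi_t\,dt$.

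\begin{theorem}\label{T2}
Let $V$ be anharmonic and the order random. Then
\begin{gather}
\lim_{t\to\infty}\ \limsup_{N\to\infty}\ \sup_{\|\nabla F\|,\|\nabla G\|\le1}\big|\E\langle G,F\circ\varphi_t\rangle-\langle\widehat G,\widehat F\rangle\big|=0,\label{mixing}\\
\lim_{N,T\to\infty}\ \sup_{\|\nabla F\|\le1}\E\big\|F^T-\widehat F\big\|^2=0 .\label{ergodic}
\end{gather}
In \eqref{ergodic}, $N$ and $T$ may tend to infinity in any manner.
\end{theorem}

Now use this drift in \eqref{sampler}. For centered $F$ and a fixed matrix, let
\[
\sigma_F^2(\epsilon)=\lim_{t\to\infty}t^{-1}\operatorname{Var}\int_0^tF(Z_s)\,ds .
\]
The Dirichlet form of the diffusion on the graph $\Gamma$ of level sets is the restriction of $\|\nabla G\|^2$ to functions on $\Gamma$. We define its variance by the corresponding variational formula,
\[
\sigma^2_{F,\Gamma}=2\sup_G\big\{2\langle F,G\rangle-\|\nabla G\|^2\big\},
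\]
where $G\in H^1(\pi^{\otimes N})$ is constant on the connected components of the level sets of $U$.

\begin{theorem}\label{T3}
Let $V$ be anharmonic and the order random. Then $\sigma_F^2(\epsilon)\ge\sigma^2_{F,\Gamma}$, and
\[
\sup_{F\text{ centered},\ \|F\|\le1}\E\big[\sigma_F^2(\epsilon)-\sigma^2_{F,\Gamma}\big]\longrightarrow0
\]
as $N\to\infty$ and $\epsilon\to0$ in any manner.
\end{theorem}

\begin{proposition}\label{quad}
If $V$ is quadratic, the long time limit in Theorem \ref{T1} and the limits in Theorems \ref{T2} and \ref{T3} all fail.
\end{proposition}

\begin{remark}
These are statements about equilibrium. We claim neither ergodicity at fixed $N$ nor relaxation from macroscopically different initial states. Local observables, like $B$ itself, depend only on the relative positions of the frames. This excludes the vector $\sum_ju_jq_j$, whose increments in the cascade are boundary terms by \eqref{Y}.
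\end{remark}

From now on $C$ denotes a constant independent of $N$.

\section{The fast motion in high dimensions}\label{S:fast}

\subsection{The cascade}
Let $X(t)=(Q(t),P(t))$, $t\in\R$, be the stationary solution of
\begin{equation}\label{site}
dQ=P\,dt,\qquad dP=-\nabla V(Q)\,dt-P\,dt+\sqrt2\,dw,
\end{equation}
where $w(0)=0$. Put $\wo=w-\sqrt2\,(Q-Q(0))$. Both $w$ and $\wo$ are functions of the path $X$. Let $z$ be an independent two-sided Brownian motion in $\R^m$. We call $\omega=(X,z)$ a \emph{site}, with \emph{input} $W=(w,z)$ and \emph{output} $\Wo=(\wo,z)$. Superscripts $+$ and $-$ denote restriction to positive and negative times.

The reversed site $(Q(-t),-P(-t),-z(-t))$ has the same law as $\omega$. By \eqref{site}, its input is $-\Wo(-t)$. Hence $\Wo$ is a Brownian motion, and $\Wo^-$ is independent of the future of the site. Also, the past of the site is a function of $X(0)$ and $\Wo^-$.

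Given frames $(R_j)_{j\in\mathbb Z}$, the \emph{cascade} is the following Markov chain of sites $(\omega_j)_{j\in\mathbb Z}$. Each $\omega_j$ has the law of $\omega$, and $\omega_{j+1}$ is drawn from the conditional law of a site given that its input is $R_{j+1}^TR_j\Wo_j$. Neighboring sites are thus conditionally independent given the noise between them, a description that is symmetric in the two sites. With Haar frames, the cascade is therefore invariant under the shifts $\tau_j$, under the time shifts $\vartheta_t$, and under \emph{reversal}, which reverses every site and sends $j$ to $-j$.

Put $Y_j=R_jW_j$ and $\Pi_j=I-u_ju_j^T$. Then $w_j=u_j^TY_j$ and
\begin{equation}\label{Y}
Y_{j+1}=Y_j-\sqrt2\,u_j(Q_j-Q_j(0))=\Pi_jY_j+u_j\wo_j .
\end{equation}
Let $\bu=(u_1\ \cdots\ u_N)$, and let $\nabla V$ act on each site separately. By \eqref{Y}, the sites $1,\dots,N$ solve
\begin{equation}\label{open}
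dQ=P\,dt,\qquad dP=-\nabla V(Q)\,dt-MP\,dt+\sqrt2\,\bu^TdY_1,\qquad M=B+\bu^T\bu .
\end{equation}
Indeed, $M$ is block lower triangular, with $M_{jj}=I$ and $M_{jk}=2u_j^Tu_k$ for $k<j$.

\begin{lemma}\label{burke}
Fix any frames. Put $\zeta_0=Y_1^+$, $\zeta_j=X_j(0)$ for $1\le j\le N$, and $\zeta_{N+1}=\Wo_N^-$.
\begin{enumerate}
\item These variables are independent. The past of site $l$ is a function of $(\zeta_j)_{j\ge l}$, and $W_l^+$ is a function of $(\zeta_j)_{j<l}$.
\item For $0\le t\le T$, the vectors $(X_j(t))_{j\le N}$, $(w_j(t))_{j\le N}$ and $(\wo_j(t))_{j\le N}$ are $C_T$-Lipschitz functions of $(\zeta_0,\dots,\zeta_N)$. Here $\zeta_0$ carries the Cameron--Martin norm, and $C_T$ does not depend on $N$ or on the frames.
\end{enumerate}
\end{lemma}

\begin{proof}
Independence holds for $N=1$ by the properties of a site. The past of a site is independent of $W^+$, so its conditional law given $W$ depends only on $W^-$. The past of site $N+1$ is thus generated from $\Wo_N^-$ and fresh randomness. By induction it is independent of $\zeta_0,\dots,\zeta_N$. It contains the independent pair $X_{N+1}(0),\Wo_{N+1}^-$, which completes the induction. The rest of (1) follows by solving the equations backward from site $N$ and forward from site $1$.

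Let $v$ be the time derivative of a variation of $Y_1$. The linearization of \eqref{open} satisfies
\[
\tfrac{d}{dt}|\delta X|^2\le C|\delta X|^2-2|\bu\,\delta P|^2+2\sqrt2\,|\bu\,\delta P||v|\le C|\delta X|^2+|v|^2 .
\]
This proves (2) for $X$. Equation \eqref{site} expresses $w_j$ and $\wo_j$ through $X_j$, which gives the other two bounds.
\end{proof}

Let $\mathcal A$ be the $\sigma$-field generated by the frames and the paths $X_j$.

\begin{lemma}\label{erg}
\begin{enumerate}
\item With Haar frames, $\tau_1$ is ergodic on $\mathcal A$.
\item If $\chi\in L^2$ and $\chi(w^-)=\chi(\wo^-)$ almost surely for one site, then $\chi$ is constant.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\psi$ be a bounded Lipschitz function of finitely many $R_i$ and $X_i(s)$. After a time shift, all the times $s$ are positive. By Lemma \ref{burke} and the Poincar\'e inequality, $\sum_{j=1}^N\tau_j\psi$ has variance $O(N)$ given the frames. Its conditional mean is a sum of bounded functions of finitely many consecutive frames, so it also has variance $O(N)$. This proves (1).

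For (2), take all frames equal to $I$. Then $w_{j+1}=\wo_j$, and $\chi(w_j^-)$ does not depend on $j$. Let $\psi$ be a centered Lipschitz function of finitely many past increments. As before, $\sum_{j=1}^N\psi(w_j)$ has variance $O(N)$. Hence $\E[\chi\psi]=\E[\chi(w_1^-)N^{-1}\sum_j\psi(w_j)]\to0$.
\end{proof}

\subsection{Comparison with the Hamiltonian flow}
A \emph{field} is a vector valued $a\in L^2(\mathcal A)$ that is unchanged when all frames are multiplied on the left by one orthogonal matrix. We also write $a$ for the vector with entries $a_j=\tau_ja$, $1\le j\le N$. For random vectors put $\|a\|_N^2=N^{-1}\E|a|^2$, and write $a\approx b$ if $\|a-b\|_N\to0$.

\begin{lemma}\label{linear}
There is a strongly continuous family of contractions $E_t$, $t\ge0$, on the $\R^m$-valued fields such that $e^{-tB}a\approx e^{-tM}a\approx E_ta$.
\end{lemma}

\begin{proof}
Both $B$ and $M$ have nonnegative symmetric part. By von Neumann's inequality, $\|\chi(B)\|$ and $\|\chi(M)\|$ are at most $\sup_{\operatorname{Re}s\ge0}|\chi(s)|$ for analytic $\chi$. Call $\chi$ \emph{good} if for each field $a$ there is a field $b$ with $\chi(B)a\approx\chi(M)a\approx b$. It is enough to check this for bounded $a$, and we take $a$ bounded below.

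Let $J_\lambda(s)=\lambda/(\lambda+s)$, $p=J_\lambda(M)a$ and $s_j=\sum_{i=1}^ju_ip_i$. Solving the triangular system gives
\begin{equation}\label{res}
p_j=\frac{\lambda a_j-2u_j^Ts_{j-1}}{\lambda+1},\qquad s_j=\frac{\lambda}{\lambda+1}\sum_{i=1}^j\Pi^\lambda_j\cdots\Pi^\lambda_{i+1}u_ia_i,\qquad \Pi_j^\lambda=I-\frac{2u_ju_j^T}{\lambda+1}.
\end{equation}
The matrices $\Pi_j^\lambda$ are independent contractions, $\Pi_j^1=\Pi_j$, and $\E u_ju_j^T=I/2$. Therefore
\begin{equation}\label{prod}
\E\|\Pi^\lambda_{i+n}\cdots\Pi^\lambda_{i+1}\|^2\le2m\big(1-2\lambda/(\lambda+1)^2\big)^n .
\end{equation}

\emph{Step 1: $J_1$ is good.} By \eqref{prod}, the sum in \eqref{res} can be extended to $i=-\infty$, with an error that is exponentially small in $j$. So $J_1(M)a\approx b$ for a field $b$, and $s_N$ is bounded in $L^4$. The resolvent identity gives
\[
J_1(B)a-J_1(M)a=(1+B)^{-1}\bu^Ts_N .
\]
To bound this, let $v=(1+B)^{-1}\bu^Tc$ and $\Pi=\Pi_N\cdots\Pi_1$. Then $(1+M)v=\bu^T(c+\bu v)$. The sum in \eqref{res} telescopes to $2\bu v=(I-\Pi)(c+\bu v)$, that is, $(I+\Pi)\bu v=(I-\Pi)c$. If $\|\Pi\|\le1/2$, we get $|v|^2=c\cdot\bu v\le3|c|^2$. The complementary event has probability tending to zero, and on it we use $|v|^2\le N|c|^2$. Hence $J_1(B)a\approx J_1(M)a$.

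\emph{Step 2.} It follows that polynomials in $J_1$ are good, and so are their uniform limits on the half-plane. By the Cayley transform these limits form the disc algebra. They include $J_\lambda(s)$ and $e^{-ts}J_\lambda(s)$.

\emph{Step 3.} We claim that $\sup_N\|a-J_\lambda(M)a\|_N\to0$ as $\lambda\to\infty$. Split the sum for $s_j$ into blocks of length $K\le\lambda$. A product of at most $K$ of the matrices $\Pi_i^\lambda$ differs from $I$ by at most $2K/\lambda$. So \eqref{prod} and H\"older's inequality give
\[
\|s_j\|_{L^2}\le C\lambda\Big\|\frac1K\sum_{i=1}^Ku_ia_i\Big\|_{L^4}+CK .
\]
We have $\E u_ia_i=0$, because changing the sign of all frames preserves $a$. By Lemma \ref{erg}(1), the norm on the right tends to zero as $K\to\infty$. Thus $\sup_j\|s_j\|_{L^2}=o(\lambda)$, and the claim follows from \eqref{res}.

By Steps 2 and 3, $e^{-ts}$ is good, and this defines $E_t$. Strong continuity follows from Step 3, since $t\mapsto e^{-ts}J_\lambda(s)$ is continuous in the uniform norm.
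\end{proof}

For a vector field $e$ on $(\R^{2m})^k$, write $\nabla^*e=e\cdot\nabla\sum_{i\le k}H(x_i)-\operatorname{div}e$. A function orthogonal to every $\nabla^*e$ with $e\in C_c^\infty$ is constant. So these functions are dense among the centered functions in $L^n$, for $1<n<\infty$. A \emph{test function} will be a finite sum of products of a continuous function of $r$ and a $C_c^\infty$ function of $x$.

\begin{proposition}\label{compare}
Let $x(t)=\varphi_t(X(0))$, $t\ge0$.
\begin{enumerate}
\item We have $x(t)\approx X(t)$.
\item For local observables, $c_{f,g}(t)$ exists, is continuous, and equals $\lim_N\E[g_N(X(0))f_N(X(t))]$.
\item Let $f$ and the components of $e$ be test functions, with $f$ centered, and let $g=\nabla^*e$. Put $\mathbf e=\sum_{j}\tau_je$, so that $g_N=N^{-1/2}\nabla^*\mathbf e$. Then $N^{-1/2}\mathbf e\cdot\nabla(f_N\circ\varphi_t)$ is uniformly bounded and tends to $c_{f,g}(t)$ in probability.
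\end{enumerate}
\end{proposition}

\begin{proof}
Duhamel's formula gives
\[
P(t)=e^{-tM}P(0)-\int_0^te^{-(t-s)M}\nabla V(Q(s))\,ds+n(t).
\]
Given the frames, $n(t)$ has covariance $I-e^{-tM}e^{-tM^T}$ and $P(0)$ is a standard Gaussian vector. Hence
\[
\|n(t)\|_N^2=\|e^{-tB}P(0)\|_N^2-\|e^{-tM}P(0)\|_N^2\to0 .
\]
The momentum $p(t)$ satisfies the same formula with $B$ and without $n$. Lemma \ref{linear} gives $\|x(t)-X(t)\|_N\le o(1)+C\int_0^t\|x-X\|_N\,ds$, with errors bounded locally in $t$. Gronwall's lemma and dominated convergence prove (1).

Apart from boundedly many sites, $\mathbf e$ is a bounded field $(e_q,e_p)$. In the Hilbert space of fields, let $y^\infty$ be the continuous solution of
\[
y_q(t)=e_q+\int_0^ty_p\,ds,\qquad y_p(t)=E_te_p-\int_0^tE_{t-s}\big[\nabla^2V(Q(s))y_q(s)\big]ds .
\]
The derivative of $X(t)$ in the initial direction $\mathbf e$ solves these equations with $e^{-tM}$ in place of $E_t$. The derivative of $x(t)$ solves them with $e^{-tB}$, and with $q$ in place of $Q$. By (1) and truncation of $y_q^\infty$, we have $\nabla^2V(q)y_q^\infty\approx\nabla^2V(Q)y_q^\infty$. The same Gronwall argument shows that both derivatives are $\approx y^\infty(t)$.

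The quantity in (3) is bounded by the Lipschitz estimate. Up to a vanishing error it is a spatial average of a stationary sequence. By Lemma \ref{erg}(1) it converges to a constant, which is continuous in $t$. Its analogue for $X(t)$ has the same limit. Integration by parts in the initial condition identifies the two expectations with the two correlations in (2). General $f,g$ follow by density, since $\E\|f_N\|^2\le2k\,\E\|f\|^2$.
\end{proof}

\section{The conserved quantities of the fast motion}\label{S:cons}

A \emph{local functional} is an $L^2$ function of finitely many consecutive sites of the cascade and of their relative frames. Consider those $\Phi$ for which $N^{-1}\E(\sum_{j=1}^N\tau_j\Phi)^2$ is bounded. Fix a Banach limit, and put
\[
(\Phi,\Psi)=\operatorname*{LIM}_{N}\ N^{-1}\E\Big[\sum_{j=1}^N\tau_j\Phi\sum_{j=1}^N\tau_j\Psi\Big].
\]
Let $\hh$ be the resulting Hilbert space. In it $\tau_1\Phi=\Phi$, and time shifts and reversal act unitarily. We identify a local observable $f$ with $f(X(0))$. By Proposition \ref{compare}, $c_{f,g}(t)=(g,f\circ\vartheta_t)$. In particular, $H_0$ is invariant under $\vartheta_t$.

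Let $\cN$ be the closed subspace of vectors whose time shifts tend weakly to zero as $|t|\to\infty$. Theorem \ref{T1} amounts to showing that $f\in\cN$ whenever $(f,H_0)=0$.

\emph{Throughout this section, $\ell$ is a continuous linear functional on $\hh$ that vanishes on $\cN$.} Time shifts and reversal preserve this class. Each statement about $\ell$ therefore has shifted and reversed versions.

We write $W,\Wo$ for the input and output of site $1$. Let $\cP_k$ be generated by the pasts and the relative frames of the sites $1,\dots,k$. By Lemma \ref{burke}, $W^+$ is independent of $\cP_k$.

\subsection{Symmetries and an a priori bound}

\begin{lemma}\label{null}
The following identities hold. In each of them, if one of the arguments belongs to $\hh$, then so do the others.
\begin{enumerate}
\item $\ell(\phi\psi)=\ell(\E[\phi\,|\,W^-]\,\psi)$, for $\phi\in L^2(\cP_k)$ and $\psi$ a centered $L^2$ function of $W|_{[0,T]}$.
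\item $\ell(G(W))=\ell(G(OW))=\ell(G(\Wo))$, for centered $G\in L^2$ and $O\in O(2m)$. The value is also unchanged if $G$ is replaced by its average $\bar G$ over $O(2m)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Phi$ be $(\phi-\E[\phi|W^-])\psi$ or $G(W)-\bar G(W)$. Then $\Phi$ and its time shifts have mean zero given the sites and frames of index $\le0$. In the first case this is the Markov property of the cascade. In the second it holds because $W=R_1^TY_1$, with $R_1$ an independent Haar matrix. So $\Phi\in\hh$, and
\[
(\Phi,\Phi\circ\vartheta_t)=\sum_{|j|<k}\E[\tau_j\Phi\cdot\Phi\circ\vartheta_t],
\]
with $k=1$ in the second case. Moreover $\Phi\circ\vartheta_t\to0$ weakly in $L^2$. In the first case, shifts at distance greater than $T$ are orthogonal. In the second, Brownian increments are mixing. Thus $(\Phi,\Phi\circ\vartheta_t)\to0$, which means that $\Phi\in\cN$.

By reversal, $G(\Wo)-\bar G(\Wo)\in\cN$ as well. Finally, $\bar G(\Wo)=\bar G(W_2)=\tau_1\bar G(W)$.
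\end{proof}

Let $\mu$ be a finite measure on $[0,T]$. Call $\Phi=G(W|_{[0,T]})$ \emph{admissible} if the following hold: $G$ is a $\cP_k$-measurable random $C^1$ function on $L^2(\mu;\R^{2m})$; we have $|G|+|\nabla G|\le\Lambda(1+|W|)^n$ for some $n$ and some $\Lambda\in L^2(\cP_k)$; and $\E[\Phi|\cP_k]=0$.

\begin{lemma}\label{poincare}
For admissible $\Phi$ and all $N$,
\[
N^{-1}\E\Big(\sum_{j=1}^N\tau_j\Phi\Big)^2\le C_T\,\mu([0,T])\,\E|\nabla G|^2_{L^2(\mu)} .
\]
\end{lemma}

\begin{proof}
Let $\Phi_l=G_l(W_l)$, $1\le l\le N$, be the translate that starts at site $l$. Fix the frames and apply Lemma \ref{burke} to $N+k$ sites. Let $\mathcal G_j=\sigma(\zeta_i:i\ge j)$. Then $G_l$ is $\mathcal G_l$-measurable and $\E[\Phi_l|\mathcal G_l]=0$.

Decompose $\sum_l\Phi_l$ into martingale differences along $(\mathcal G_j)$. Only the terms with $l>j$ contribute to the difference that reveals $\zeta_j$, and they depend on $\zeta_j$ only through $W_l^+$. Apply the Poincar\'e inequality in each $\zeta_j$ and sum over $j$. This bounds $\E(\sum_l\Phi_l)^2$ by a constant times the expected squared norm of the linear form
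\[
\delta\zeta\longmapsto\sum_l\langle\nabla G_l,\delta W_l\rangle_{L^2(\mu)} .
\]
Put $\wo_0=Y_1$ for this proof, and $\alpha_{li}=\|\Pi_{l-1}\cdots\Pi_{i+1}\|$. With norms in $L^2(\mu)$, equation \eqref{Y} and Lemma \ref{burke}(2) give
\[
|\delta W_l|\le\sum_{0\le i<l}\alpha_{li}|\delta\wo_i|,\qquad \sum_i|\delta\wo_i|^2\le C_T\,\mu([0,T])\,|\delta\zeta|^2 .
\]
So the squared norm of the form is at most $C_T\mu([0,T])\sum_{i<N}\big(\sum_{l>i}\alpha_{li}|\nabla G_l|\big)^2$.

Now average over the frames. The conditional law of $|\nabla G_l|$ depends only on frames of index $\ge l$. Hence $\E[\alpha_{li}^2|\nabla G_l|^2]\le C2^{-(l-i)}\E|\nabla G|^2$ by \eqref{prod}. Minkowski's inequality finishes the proof.
\end{proof}

\subsection{Reduction to quadratic functionals of the noise}
For scalar $h$ we write $W(h)=\int h\,dW\in\R^{2m}$. Suppose that $h$ has bounded variation and support in $[0,T]$. Then $W(h)=-\int W\,dh$ is a continuous linear function on $L^2(\mu)$ whenever $\mu\ge|dh|$. A \emph{monomial} will mean a Wick product of components of such variables, or a time shift of one. If $\psi$ is a monomial of positive degree on $[0,T]$, Lemma \ref{poincare} shows that
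\begin{equation}\label{cont}
\phi\mapsto\ell(\phi\psi)\quad\text{is continuous on }L^2(\cP_k).
\end{equation}

The next proof adapts Maxwell's argument that independence and rotation invariance force a Gaussian law.

\begin{lemma}\label{maxwell}
For $h$ as above there is a scalar function $\kappa_h\in L^2(-\infty,0)$ such that
\begin{equation}\label{fw}
\ell(\phi\,W(h))=\E[\phi\,W(\kappa_h)],\qquad\phi\in L^2(\cP_k).
\end{equation}
Similarly, for $h$ of bounded variation supported in $[-T,0]$, there is $\tilde\kappa_h\in L^2(0,\infty)$ such that
\begin{equation}\label{bw}
\ell(W(h)\,\Xi)=\E[W(\tilde\kappa_h)\,\Xi],\qquad\Xi\in L^2(\sigma(W^+)).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{cont} and Lemma \ref{null}(1), the left side of \eqref{fw} equals $\E[\phi\,\eta(W^-)]$ for some $\eta=(\eta^w,\eta^z)\in L^2$. Lemma \ref{null}(2) gives $\eta(OW^-)=O\eta(W^-)$ almost surely, for each $O$.

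Input and output share the component $z$. So the same lemma gives $\ell(\phi(W^-)z(h))=\ell(\phi(\Wo^-)z(h))$, that is,
\[
\E[\phi(W^-)\eta^z(W^-)]=\E[\phi(\Wo^-)\eta^z(W^-)] .
\]
Taking for $\phi$ the components of $\eta^z$, we find $\eta^z(w^-,z^-)=\eta^z(\wo^-,z^-)$. By Lemma \ref{erg}(2), $\eta^z=\chi(z^-)$ for some $\chi$. Exchanging $w$ and $z$ gives $\eta^w=\chi(w^-)$. A rotation by $45$ degrees then gives
\[
\chi\Big(\frac{w^-+z^-}{\sqrt2}\Big)=\frac{\chi(w^-)+\chi(z^-)}{\sqrt2}.
\]
Hence $\E\chi=0$. Conditioning on $w$ shows that the $n$th Wiener chaos component satisfies $2^{-n/2}\chi_n=2^{-1/2}\chi_n$. So $\chi$ is in the first chaos. Its matrix kernel commutes with $O(m)$ and is therefore scalar. This proves \eqref{fw}. Reversal gives \eqref{bw} for $\Wo$, and Lemma \ref{null}(2) transfers it to $W$.
\end{proof}

From now on, ``admissible'' refers to $\mu=dt+\delta_T$. The continuous linear functions on $L^2(\mu)$ are then given by the $W(h)$ with $h\in H^1[0,T]$. Let $\mathcal S\subset L^2$ be the Gaussian Sobolev space with norm $(\E|\nabla G|^2)^{1/2}$ spanned by the products $\phi\psi$. Here $\phi\in L^2(\cP_k)$, and $\psi$ is a monomial of positive degree in these variables. By Lemma \ref{poincare}, $\ell$ is continuous on $\mathcal S$.

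Every admissible functional belongs to $\mathcal S$. To see this, compose $G$ with finite rank orthogonal projections increasing to the identity, use dominated convergence, and expand in Hermite polynomials.

The projection of $\Phi$ on the rotation invariant part of the second chaos of $W$ is
\[
\mathcal I(c_\Phi)=\frac1{2m}\iint_{s<t}c_\Phi(s,t)\,dW_s\cdot dW_t,\qquad c_\Phi(s,t)\,ds\,dt=\E[\Phi\,dW_s\cdot dW_t].
\]

\begin{lemma}\label{second}
For $\Phi\in\mathcal S$ we have $\mathcal I(c_\Phi)\in\mathcal S$ and $\ell(\Phi)=\ell(\mathcal I(c_\Phi))$.
\end{lemma}

\begin{proof}
Conditioning on $W$, projecting on a chaos of $W^-$ or of $W^+$, and averaging over rotations are orthogonal projections in $\mathcal S$. By Lemma \ref{null}, it thus suffices to prove that $\ell(\phi\psi)=0$ when $\phi$ lies in the $a$th chaos of $W^-$, $\psi$ is a monomial of degree $b\ge1$ on $[0,T]$, and $a+b\ne2$. We do so for all monomials, with functions $h$ of bounded variation. If $a+b$ is odd, use $O=-I$.

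Let $a\ge1$ and $a+b\ge4$. By \eqref{cont}, we may take $\phi$ to be a product of increments over disjoint intervals, since these span a dense subspace of the chaos. Separate the earliest increment. The remaining factor depends on later times and lies in the chaos of order $a+b-1>1$. So $\ell(\phi\psi)=0$ by a shifted version of \eqref{bw}.

Let $a=0$ and $b\ge4$. Divide $[0,T]$ into $n$ equal intervals $I$, and expand $\psi$ by writing each $h$ as $\sum_Ih1_I$. A term involving two different intervals is a product of an earlier and a later monomial, so $\ell$ vanishes on it by the previous case. There remain $n$ terms, each supported in a single interval. The functions $h1_I$ have uniformly bounded variation and $L^2$ norm $O(n^{-1/2})$. Apply Lemma \ref{poincare} with $\mu=\sum_h|d(h1_I)|$. Each of these terms has norm $O(n^{-(b-1)/2})$ in $\hh$. Thus $|\ell(\psi)|\le Cn^{(3-b)/2}\to0$.
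\end{proof}

\subsection{The role of anharmonicity}
One may think of the kernels $\kappa_h$ as allowing different frequencies of the noise to have different temperatures. We rule this out by computing $\ell$ on one functional in two ways, from the input and from the output.

\begin{lemma}\label{anh}
If $V$ is anharmonic, then $\kappa_h=0$ for all $h$.
\end{lemma}

\begin{proof}
We work with one site. For $\xi\in C_c^\infty(\R;\R^m)$, let $\partial_\xi$ be the derivative along the variation $(Q,P)\mapsto(Q+\delta\xi,P+\delta\dot\xi)$. By \eqref{site}, $\partial_\xi w(h)=\int ha_\xi\,dt$ and $\partial_\xi\wo(h)=\int h\tilde a_\xi\,dt$, where
\[
a_\xi=\frac{b_\xi+\dot\xi}{\sqrt2},\qquad\tilde a_\xi=\frac{b_\xi-\dot\xi}{\sqrt2},\qquad b_\xi=\ddot\xi+\nabla^2V(Q)\xi .
\]
The varied path solves \eqref{site} with a bounded, adapted, compactly supported drift added to $w$. By Girsanov's theorem its law is equivalent to that of $X$. Differentiating the density gives
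\begin{equation}\label{ibp}
\E[\partial_\xi\Theta]=\E[\Theta\,N_\xi],\qquad N_\xi=\int a_\xi\cdot dw=-\int\dot a_\xi\cdot w\,dt .
\end{equation}
This holds for functionals $\Theta$ that are smooth along the variation, with polynomial bounds.

Choose unit vectors $n_1,n_2$ such that $v=n_1\cdot\nabla^2V\,n_2$ is not constant. Fix $t_0>0$, and put
\[
\Psi=v(Q(t_0))-\E[v(Q(t_0))\,|\,X(0)],\qquad\gamma(t)=\E[\Psi\,v(Q(t))].
\]
The function $\gamma$ is $C^1$, and $\gamma(t_0)=\E\Psi^2>0$. Indeed, if $\Psi=0$, the equivalence of laws would give $v(Q(t_0)+y)=v(Q(t_0))$ almost surely for every $y$.

Take $\alpha\in C_c^\infty(-\infty,0)$ and $\beta\in C_c^\infty(0,\infty)$. Let $\xi_-=\alpha n_1$ and $\xi_+=\beta n_2$, and abbreviate the subscripts $\xi_\pm$ by $\pm$. Define
\[
\Phi=N_-\,(\Psi N_+-\partial_+\Psi).
\]
The first factor depends on the past and the second on the future. By \eqref{ibp}, the first has mean zero given the future, and the second has mean zero given the past.

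Given $X(0)$, the pair $(Q,P-\sqrt2w)$ solves an ordinary differential equation that is affine in $w$. It is therefore a $C^1$ function of $w\in L^2[0,T]$, with values in the continuous paths and with bounded derivative. The last expression in \eqref{ibp} now shows that $\Phi$ is admissible for large $T$. In the same way $\Phi$ is admissible after reversal, the first factor being expressed through $X(0)$ and $\wo^-$.

Applying \eqref{ibp} twice gives $\E[\Phi\Theta]=\E[\Psi\,\partial_+\partial_-\Theta]$. The second chaos kernels of $\Phi$ with respect to $W$ and $\Wo$ are thus
\[
c(s,t)=\E[\Psi\,a_-(s)\cdot a_+(t)],\qquad\tilde c(s,t)=\E[\Psi\,\tilde a_-(s)\cdot\tilde a_+(t)] .
\]
Lemma \ref{second}, its reversed version and Lemma \ref{null}(2) give $\ell(\mathcal I(c))=\ell(\Phi)=\ell(\mathcal I(\tilde c))$. Since $\Psi$ has mean zero given the past,
\[
c-\tilde c=\E\big[\Psi\,\big(b_-(s)\cdot\dot\xi_+(t)+\dot\xi_-(s)\cdot b_+(t)\big)\big]=\dot\alpha(s)\beta(t)\gamma(t).
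\]
Hence $\ell(W(\dot\alpha)\cdot W(\beta\gamma))=0$. By \eqref{bw}, $\int\tilde\kappa_{\dot\alpha}\beta\gamma\,dt=0$ for all $\beta$. So $\tilde\kappa_{\dot\alpha}$ vanishes near $t_0$. As $t_0$ is arbitrary, $\tilde\kappa_{\dot\alpha}=0$. Comparing \eqref{fw} with \eqref{bw} now gives $\int\kappa_h\dot\alpha\,ds=0$ for all $\alpha$. Thus $\kappa_h$ is constant, and being square integrable it is zero.
\end{proof}

\subsection{Proof of Theorem \ref{T1}}
The existence of $c_{f,g}$ is in Proposition \ref{compare}, with $c_{f,g}(-t)=c_{g,f}(t)$. Let $V$ be anharmonic.

Consider the sites $1,\dots,k$. Let $A$ be the generator of \eqref{flow} with $N=k$, and put $D=\sum_{i\le k}R_1^Tu_i\nabla_{p_i}$. The generator of \eqref{open} is $A+\mathcal O$, where $\mathcal O=-D^*D$ is an Ornstein--Uhlenbeck operator. It is essentially self-adjoint on $C_c^\infty$, and its kernel consists of the functions annihilated by $D$. For a test function $f$, the martingale
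\[
\mathcal M^f=f(X(T))-f(X(0))-\int_0^T(A+\mathcal O)f(X(t))\,dt=\sqrt2\int_0^TDf(X(t))\cdot dW_t
\]
is admissible, by the argument with the ordinary differential equation used above.

\emph{Step 1: $\ell(\mathcal M^f)=0$ if $\E[D\cdot Df]=0$.} We use Lemma \ref{second}. The part of the kernel $c$ with $s<0$ contributes nothing, by Lemma \ref{anh} and continuity on $\mathcal S$. For $0<s<t<T$, Gaussian integration by parts gives
\[
c(s,t)=2\sum_{a=1}^{2m}\E\big[\nabla D_af(X(t))\cdot\mathcal J_{s,t}d_a\big].
\]
Here $d_a$ is the direction of $D_a$, and $\mathcal J_{s,t}$ is the Jacobian of \eqref{open} from time $s$ to time $t$. This expression is Lipschitz in $s$, depends only on $t-s$, and equals $2\E[D\cdot Df]=0$ at $s=t$.

A Lipschitz function on $[0,T]^2$ that vanishes on the diagonal is an $H^1$-limit of smooth functions supported away from the diagonal. It is then an $H^1$-limit of sums of products $h'(s)h(t)$, with $h',h$ supported in disjoint intervals. On the corresponding functionals $\ell$ vanishes, by the shifted versions of Lemma \ref{anh}. Convergence of the symmetrized kernels in $H^1$ implies convergence in $\mathcal S$, so the claim follows.

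Let $\rho_t(r,x_1,\dots,x_k)$ be the local observable that represents $f\mapsto\ell(f\circ\vartheta_t)$ on local observables of $k$ sites. It is bounded in $L^2$ and weakly continuous in $t$. By Proposition \ref{compare}(2), $\ell$ commutes with the time integral in $\mathcal M^f$. Step 1 and its shifted and reversed versions give $\frac d{dt}\E[\rho_tf]=\E[\rho_t(A\pm\mathcal O)f]$, with both signs. Therefore
\begin{equation}\label{two}
\E[\rho_t\,\mathcal Of]=0,\qquad\frac d{dt}\E[\rho_tf]=\E[\rho_t\,Af]
\end{equation}
whenever $\E[D\cdot Df]=0$.

\emph{Step 2: one site.} For $k=1$ the constraint reads $\pi(H\,\mathcal Of)=0$. The first equation in \eqref{two} gives $\rho_t=b(t)H+\psi_t(q)$. Functions $f$ that are odd in $p$ satisfy the constraint and are orthogonal to $\rho_t$. The second equation gives $\pi(\psi_tAf)=0$ for all of them, so $\psi_t$ is constant. Thus $\rho_t=b(t)H_0$, and $b$ is constant because $H_0$ is invariant.

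The functional $(H_0,\cdot)$ vanishes on $\cN$. Replacing $\ell$ by $\ell-b\,(H_0,\cdot)$, we may assume that $\ell$ vanishes on all observables of one site, at all times.

\emph{Step 3: $k$ sites.} Now $\ell(\mathcal M^{f})=0$ for every test function of the first site. Any test function meets the constraint after such a function is subtracted. The same is true after reversal, so \eqref{two} holds without constraint. For almost every $r$ we obtain, in the sense of distributions,
\[
D\rho=0,\qquad(\partial_t+A)\rho=0 .
\]
Let $\mathcal V$ be the space of constant vectors $v=(v_q,v_p)$ with $\partial_v\rho=0$. It contains $(0,\bu^Tc)$ for all $c\in\R^{2m}$. For $v\in\mathcal V$, taking the commutator of $\partial_v$ with $\partial_t+A$ gives
\begin{equation}\label{comm}
\big[v_p\cdot\nabla_q-(\nabla^2V(q)v_q+Bv_p)\cdot\nabla_p\big]\rho=0 .
\end{equation}
In particular $(\bu^Tc,-B\bu^Tc)\in\mathcal V$. Translating \eqref{comm} by this vector replaces each $\nabla^2V(q_j)$ by $\nabla^2V(q_j+u_j^Tc)$.

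Average over $c$ in a centered ball whose radius tends to infinity. Since $\nabla^2V$ is bounded, the averages converge along a subsequence, locally uniformly, to a matrix $\bar K$ independent of $q_j$. It is independent of $j$ by rotation invariance of the ball, and $\bar K\ge c_0I$ by Condition \ref{cond}. So $\mathcal V$ is invariant under the linear map
\[
v\mapsto(v_p,\,-\bar Kv_q-Bv_p).
\]
This map is antisymmetric for the quadratic form $v_q\cdot\bar Kv_q+|v_p|^2$. It therefore preserves the orthogonal complement $\mathcal V^\perp$ and has imaginary spectrum there.

On $\mathcal V^\perp$ we have $\bu v_p=0$, so $B$ may be replaced by $M$. The resulting map is block triangular. Its diagonal blocks describe damped oscillators, so its eigenvalues have negative real part. Hence $\mathcal V^\perp=\{0\}$. Thus $\rho_t$ does not depend on $x$, and being centered it is zero.

We have shown that every $\ell$ vanishing on $\cN$ agrees on local observables with a multiple of $(H_0,\cdot)$. So $f\in\cN$ if $(f,H_0)=0$, and the theorem follows. \qed

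\section{The averaging problem}\label{S:av}

In this section $V$ is anharmonic and the order is random. A \emph{cylinder function} is a fixed polynomial in finitely many variables $\phi(x_j)$ and $\phi_N=N^{-1/2}\sum_i\phi(x_i)$. Here the indices $j$ are fixed, and the functions $\phi$ are centered and have all moments. Let $\eta=(H_0)_N$, and let $\nu$ be the centered normal law of variance $\pi(H_0^2)$.

Given a cylinder function $F$, replace the $\phi_N$ by their Gaussian limits, taken independent of the $x_j$. Denote by $\chi_F$ the conditional expectation of the result given the limit of $\eta$. It is a polynomial in one variable.

\begin{lemma}\label{cyl}
For cylinder functions $F$ and $G$,
\[
\lim_{t\to\infty}\lim_{N\to\infty}\E\langle G,F\circ\varphi_t\rangle=\int\chi_G\chi_F\,d\nu,\qquad\lim_{N\to\infty}\|\widehat F-\chi_F(\eta)\|=0 .
\]
\end{lemma}

\begin{proof}
We have $\|\phi_N\|_{L^n}\le C_n\|\phi\|_{L^n}$ for $n\ge2$. By density, uniformly in $N$ and $t$, we may assume in the first statement that every $\phi$ equals $\nabla^*e$ with $e\in C_c^\infty$.

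Consider a product of our variables at the times $0$ and $t$. Remove a factor $\phi_N(x(0))$ by integration by parts, which applies $N^{-1/2}\mathbf e\cdot\nabla$ to the other factors. By Proposition \ref{compare}(3), a factor $\phi'_N(x(s))$ becomes $c_{\phi',\phi}(s)+o(1)$. A factor $\phi'(x_j(s))$ becomes $O(N^{-1/2})$ in $L^2$. The reason is that the tangent vector has squared length $O(N)$ and its components are exchangeable.

Once the sums at time $0$ are used up, remove the remaining sums by integration by parts at time $t$. This uses only the law of large numbers and the Lipschitz bound for $\varphi_{-t}$. What is left has the form $\E\prod_{j\le k}\psi_j(x_j(0),x_j(t))$. By exchangeability it equals the expected product of the corresponding empirical means, up to $O(1/N)$. By Proposition \ref{compare}(1) and Lemma \ref{erg}(1), it converges to $\prod_j\E\psi_j(X(0),X(t))$.

So the limiting moments obey Wick's rule. They are those of independent Langevin processes together with an independent Gaussian family with covariances $c_{\phi',\phi}$. As $t\to\infty$, the Langevin processes decorrelate. By Theorem \ref{T1}, the Gaussian families at the two times become conditionally independent given their common energy component. This proves the first statement.

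Apply it to $F'=F-\chi_F(\eta)$, for which $\chi_{F'}=0$. We get $\lim_T\lim_N\E\|(F')^T\|^2=0$. Since $U$ is conserved, $\|\widehat{F'}\|\le\|(F')^T\|$, and the second statement follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
We may take $F$ and $G$ centered, hence bounded in $L^2$. Fix $\delta>0$. The operator $\nabla^*\nabla$ on $L^2(\pi)$ has discrete spectrum. Expand $F$ in products of its eigenfunctions, and drop the products whose total eigenvalue exceeds $4\delta^{-2}$. The error is at most $\delta/2$. Each remaining product has at most $k=k(\delta)$ nonconstant factors, taken from a finite list.

Approximate the functions in this list by centered bounded ones, which span a finite-dimensional space $\mathcal E$. Put
\[
\mathcal X_N=\operatorname{span}\Big\{\prod_{j\in J}\phi^j(x_j):\ |J|\le k,\ \phi^j\in\mathcal E\Big\}.
\]
Different sets $J$ give orthogonal subspaces. So $\mathcal E$ can be chosen, independently of $N$, such that every $F$ with $\|\nabla F\|\le1$ lies within $\delta$ of $\mathcal X_N$.

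Let $\mathcal K$ be the compression to $\mathcal X_N$ of the contraction $F\mapsto\E[F\circ\varphi_t]-\widehat F$. It suffices to prove that $\lim_t\limsup_N\|\mathcal K\|=0$. Because the order is random, $\mathcal K$ commutes with permutations of the oscillators.

Take a top eigenvector of $\mathcal K^*\mathcal K$. After a permutation, it has a nonzero component for some $J\subset\{1,\dots,k\}$. Averaging over the permutations of $\{k+1,\dots,N\}$ leaves that component unchanged. Hence $\|\mathcal K\|=\langle G,\mathcal KF\rangle$ for unit vectors $F,G\in\mathcal X_N$ that are symmetric in $x_{k+1},\dots,x_N$.

Such functions have an orthogonal basis of fixed size, with norms bounded above and below for large $N$. Its elements are
\[
\prod_{j\in J}\phi^j(x_j)\cdot\Sigma(\psi^1,\dots,\psi^a),\qquad
\Sigma(\psi^1,\dots,\psi^a)=N^{-a/2}\!\!\sum_{\substack{j_1,\dots,j_a>k\\ \text{distinct}}}\ \prod_{i=1}^a\psi^i(x_{j_i}).
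\]
Here $J\subset\{1,\dots,k\}$, $|J|+a\le k$, and all factors come from an orthonormal basis of $\mathcal E$. Separating coinciding indices gives, in $L^2$,
\[
\psi^0_N\,\Sigma(\psi^1,\dots,\psi^a)=\Sigma(\psi^0,\dots,\psi^a)+\sum_{i=1}^a\pi(\psi^0\psi^i)\,\Sigma\big((\psi^l)_{l\ne0,i}\big)+O(N^{-1/2}).
\]
All these variables have bounded moments. By induction, each basis element is a cylinder function up to $o(1)$ in $L^2$. Lemma \ref{cyl} now proves \eqref{mixing}.

Next,
\[
\E\|F^T-\widehat F\|^2=T^{-2}\int_0^T\!\!\int_0^T\big(\E\langle F,F\circ\varphi_{|t-s|}\rangle-\|\widehat F\|^2\big)\,ds\,dt .
\]
So \eqref{ergodic} holds when $N\to\infty$ first. For $T\ge T_0$, dividing $[0,T]$ into intervals of length $T_0$ gives $\|F^T-\widehat F\|\le\|F^{T_0}-\widehat F\|+T_0\|F\|/T$. This yields the joint limit.
\end{proof}

\section{Limiting behavior of the asymptotic variance}\label{S:var}

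The generator of \eqref{sampler} is $L_0+\epsilon^{-1}A$, where $L_0=\Delta-\nabla U\cdot\nabla$ and $A$ generates $\varphi_t$. The drift is smooth and Lipschitz, so $C_c^\infty$ is a core. By the Poincar\'e inequality, the equation $-(L_0+\epsilon^{-1}A)\Phi=F$ has a centered solution with $\|\Phi\|_{H^1}\le C\|F\|$. It satisfies
\begin{equation}\label{weak}
\tfrac12\sigma_F^2(\epsilon)=\langle F,\Phi\rangle=\|\nabla\Phi\|^2,\qquad\langle F,G\rangle=\langle\nabla\Phi,\nabla G\rangle+\epsilon^{-1}\langle\Phi,AG\rangle
\end{equation}
for all $G\in H^1$ in the domain of $A$. For a first integral $G\in H^1$ we deduce
\begin{equation}\label{lower}
2\langle F,G\rangle-\|\nabla G\|^2\le\tfrac12\sigma_F^2(\epsilon).
\end{equation}

\begin{proof}[Proof of Theorem \ref{T3}]
The lower bound follows from \eqref{lower}. For the upper bound, take any sequences $N\to\infty$ and $\epsilon\to0$, and centered observables with $\|F\|\le1$. It is enough to prove convergence along a subsequence.

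The function $\bar\Phi=\E\Phi$ is nonrandom and bounded in $H^1$. By \eqref{weak} and convexity,
\begin{equation}\label{conv}
\tfrac12\E\sigma_F^2(\epsilon)\le2\langle F,\bar\Phi\rangle-\|\nabla\bar\Phi\|^2 .
\end{equation}
Put $G=\int_0^T(1-t/T)\,\bar\Phi\circ\varphi_t\,dt$. Then $AG=\bar\Phi^T-\bar\Phi$, and $\|G\|_{H^1}\le C_T$ by the Lipschitz bound for the flow. So \eqref{weak} gives $|\langle\Phi,\bar\Phi-\bar\Phi^T\rangle|\le C_T\epsilon$. Hence
\[
\|\bar\Phi-\widehat{\bar\Phi}\|^2=\E\langle\Phi,\bar\Phi-\widehat{\bar\Phi}\rangle\le C_T\epsilon+C\,\E\|\bar\Phi^T-\widehat{\bar\Phi}\| .
\]
By \eqref{ergodic}, the left side tends to zero.

Symmetrizing $\bar\Phi$ over all permutations does not change $\widehat{\bar\Phi}$. By the proof of Theorem \ref{T2}, the symmetrization is approximated to any accuracy by combinations of finitely many cylinder functions with bounded coefficients. Use Lemma \ref{cyl} and pass to a diagonal subsequence. For each $n$ we obtain a polynomial $\chi_n$ with $\limsup\|\bar\Phi-\chi_n(\eta)\|\le1/n$. These polynomials converge in $L^2(\nu)$ to some $\chi$.

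For polynomials $a$ and $b$, the law of large numbers and the central limit theorem give
\[
\langle\nabla a(\eta),\nabla b(\eta)\rangle\longrightarrow\mathcal D(a,b)=\pi(|\nabla H|^2)\int a'b'\,d\nu .
\]
Moreover $L_0a(\eta)$ is bounded in $L^2$. Let $a$ be a truncation of the Hermite expansion of $\chi$. Hermite polynomials diagonalize $\mathcal D$, so
\[
\langle\nabla\bar\Phi,\nabla a(\eta)\rangle=-\langle\bar\Phi,L_0a(\eta)\rangle\longrightarrow\lim_n\mathcal D(\chi_n,a)=\mathcal D(a,a).
\]
It follows that $\|\nabla\bar\Phi\|^2\ge\|\nabla a(\eta)\|^2-o(1)$. Since $a(\eta)$ is a function of $U$, inequality \eqref{conv} gives
\[
\tfrac12\E\sigma_F^2(\epsilon)\le\tfrac12\sigma^2_{F,\Gamma}+2\|\chi-a\|_{L^2(\nu)}+o(1).
\]
Letting the degree of $a$ tend to infinity completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{quad}]
After a translation, $V(q)=\frac12q\cdot Kq$ up to a constant, with $K>0$. The variables $y_j=(K^{1/2}q_j,p_j)$ are standard Gaussian. In them \eqref{flow} reads $\dot y=\mathbf A_By$, with $\mathbf A_B$ antisymmetric. Hence
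\[
I_N=N^{-1/2}\,y\cdot(1-\mathbf A_B)^{-1}y
\]
is a first integral. Its variance and $\|\nabla I_N\|$ are bounded uniformly in $N$ and in the frames.

Let $f=q\cdot Kq-|p|^2$. By symmetry, $(f,H_0)=0$ and $\widehat{f_N}=0$. The level sets of $U$ are connected, so $\sigma^2_{f_N,\Gamma}=0$. Replacing $B$ by $M$ changes $(1-\mathbf A_B)^{-1}$ by a matrix of rank at most $2m$ and norm at most $2$. The new resolvent is block triangular. At each site its position block is $2(2+K)^{-1}$ and its momentum block is $(2+K)^{-1}$. The covariance formula for Gaussian quadratic forms gives
\[
\langle f_N,I_N\rangle=2\operatorname{tr}(2+K)^{-1}+O(1/N).
\]
So for large $N$, the norm $\|f_N^T\|$ is bounded below uniformly in $T$. By \eqref{lower}, applied to a multiple of $I_N$, the variance $\sigma^2_{f_N}(\epsilon)$ is bounded below uniformly in $\epsilon$. Since $f_N$ is symmetric, the order of the oscillators plays no role, and all the limits fail.
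\end{proof}

\begin{thebibliography}{99}

\bibitem{BR} T. Brox and H. Rost, Equilibrium fluctuations of stochastic particle systems: the role of conserved quantities, \emph{Ann. Probab.} 12 (1984), 742--759.

\bibitem{Bu} P. J. Burke, The output of a queuing system, \emph{Oper. Res.} 4 (1956), 699--704.

\bibitem{CLO} G. Canestrari, C. Liverani and S. Olla, Heat equation from a deterministic dynamics, preprint, 2023.

\bibitem{Ca} H. J. Carmichael, Quantum trajectory theory for cascaded open systems, \emph{Phys. Rev. Lett.} 70 (1993), 2273--2276.

\bibitem{Do} B. Doyon, Hydrodynamic projections and the emergence of linearised Euler equations in one-dimensional isolated systems, \emph{Comm. Math. Phys.} 391 (2022); arXiv:2011.00611.

\bibitem{DLP} A. B. Duncan, T. Leli\`evre and G. A. Pavliotis, Variance reduction using nonreversible Langevin samplers, \emph{J. Stat. Phys.} 163 (2016); arXiv:1506.04934.

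\bibitem{DNP} A. B. Duncan, N. N\"usken and G. A. Pavliotis, Using perturbed underdamped Langevin dynamics to efficiently sample from probability distributions, \emph{J. Stat. Phys.} 169 (2017); arXiv:1705.00170.

\bibitem{FKM} G. W. Ford, M. Kac and P. Mazur, Statistical mechanics of assemblies of coupled oscillators, \emph{J. Math. Phys.} 6 (1965), 504--515.

\bibitem{FW} M. I. Freidlin and M. Weber, Random perturbations of dynamical systems and diffusion processes with conservation laws, \emph{Probab. Theory Related Fields} 128 (2004), 441--466.

\bibitem{FFL} J. Fritz, T. Funaki and J. L. Lebowitz, Stationary states of random Hamiltonian systems, \emph{Probab. Theory Related Fields} 99 (1994), 211--236.

\bibitem{FSS} F. Futami, I. Sato and M. Sugiyama, Accelerating the diffusion-based ensemble sampling by non-reversible dynamics, \emph{Proc. 37th International Conference on Machine Learning}, 2020.

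\bibitem{Ga} C. W. Gardiner, Driving a quantum system with the output field from another driven quantum system, \emph{Phys. Rev. Lett.} 70 (1993), 2269--2272.

\bibitem{HNW} C.-R. Hwang, R. Normand and S.-J. Wu, Variance reduction for diffusions, \emph{Stochastic Process. Appl.} 125 (2015); arXiv:1406.4657.

\bibitem{JP} V. Jak\v si\'c and C.-A. Pillet, Ergodic properties of classical dissipative systems I, \emph{Acta Math.} 181 (1998), 245--282.

\bibitem{Kh} A. I. Khinchin, \emph{Mathematical Foundations of Statistical Mechanics}, Dover, 1949.

\bibitem{OY} N. O'Connell and M. Yor, Brownian analogues of Burke's theorem, \emph{Stochastic Process. Appl.} 96 (2001), 285--304.

\bibitem{OVY} S. Olla, S. R. S. Varadhan and H.-T. Yau, Hydrodynamical limit for a Hamiltonian system with weak noise, \emph{Comm. Math. Phys.} 155 (1993), 523--560.

\bibitem{OX} S. Olla and L. Xu, Equilibrium fluctuation for an anharmonic chain with boundary conditions in the Euler scaling limit, \emph{Nonlinearity} 33 (2020).

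\bibitem{RS1} L. Rey-Bellet and K. Spiliopoulos, Irreversible Langevin samplers and variance reduction: a large deviations approach, \emph{Nonlinearity} 28 (2015); arXiv:1404.0105.

\bibitem{RS2} L. Rey-Bellet and K. Spiliopoulos, Variance reduction for irreversible Langevin samplers and diffusion on graphs, \emph{Electron. Commun. Probab.} 20 (2015); arXiv:1410.0255.

\bibitem{Sp} H. Spohn, \emph{Large Scale Dynamics of Interacting Particles}, Springer, 1991.

\bibitem{Vi} C. Villani, Hypocoercivity, \emph{Mem. Amer. Math. Soc.} 202 (2009), no. 950.

\bibitem{We} A. Weinstein, Normal modes for nonlinear Hamiltonian systems, \emph{Invent. Math.} 20 (1973), 47--57.

\end{thebibliography}
\end{document}
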